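# A SHORT CONVERGENCE PROOF FOR THE INEXACT SIMULTANEOUS PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Hong and Gibali proved that an inexact simultaneous projection method converges strongly for a strongly monotone equilibrium problem constrained by demicontractive mappings and pseudomonotone bifunctions. We give a short proof under the hypotheses that their argument uses. It rests on one inequality, examined on one set of indices, and needs no contraction estimate, no prior bound on the iterates or subgradients, and no two-case analysis. Two of the hypotheses, demiclosedness of the mappings and convexity of the lower-level bifunctions in the second variable, are absent from the published statement. Examples show that neither can be dropped.

**Key Words and Phrases:** Bilevel equilibrium problem, demicontractive mapping, extragradient method, inexact projection, strong convergence.

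**2020 Mathematics Subject Classification:** 47J25, 47H10, 65K10, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $I$ and $J$ be nonempty finite index sets. The data are mappings $S_i:C\to C$ $(i\in I)$ and bifunctions $f,g_j:C\times C\to\mathbb R$ $(j\in J)$ that vanish on the diagonal. Put
$$S(C,g_j)=\{x\in C: g_j(x,y)\ge0\ \ \forall y\in C\},\qquad \Omega=\bigcap_{i\in I}Fix(S_i)\cap\bigcap_{j\in J}S(C,g_j).$$
The problem under study is:
$$\text{find }x^*\in\Omega\ \text{ with }\ f(x^*,y)\ge0\quad\forall y\in\Omega.\tag{1.1}$$
Three of its instances have their own literature.

*Bilevel equilibrium problem:* If each $S_i$ is the identity, only the equilibrium constraints remain. Moudafi [10] treated the monotone case by proximal methods.

*Equilibrium problem over fixed point sets:* If each $g_j$ is zero, only the fixed point constraints remain. See Iiduka and Yamada [7].

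*Variational inequality over a common solution set:* Here $f(x,y)=\langle F(x),y-x\rangle$. This is the setting of Yamada and Ogura [13], Maingé [9] and Hieu [6].

For the general problem, Anh, Hong and Gibali introduced the scheme (3.1) below and proved its strong convergence [2, Theorem 3.1]. Their proof follows the same plan as Hieu's proof for a closely related parallel method [6]. A contraction estimate first shows that the iterates are bounded. The limit is then identified twice: once when $\|x^k-x^*\|$ is eventually nonincreasing, and once, through Maingé's lemma [9], when it is not. Lemmas on real sequences, such as that of Saejung and Yotkaew [12] or [3, Lemma 3.1], shorten arguments of this kind. They move the last part of the work into the lemma, and boundedness is normally still proved first.

This paper reproves the theorem without the contraction estimate, the boundedness stage, the two cases or an auxiliary lemma on sequences. Two observations make this possible.

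1. We compare the subgradient used at step $k$ with a subgradient at the *new* iterate $x^{k+1}$. The projection inequality absorbs the error, so the norm of the subgradient never appears.
2. We examine only the steps at which $\|x^k-x^*\|^2$ fails to drop by $\delta\gamma_k$, where $\gamma_k$ is the step size and $\delta>0$ is fixed. There are always infinitely many such steps. Along them, a single inequality gives boundedness, feasibility in the limit and closeness to $x^*$.

We assume that the $S_i$ are demiclosed at zero and that the functions $g_j(x,\cdot)$ are convex. The proof in [2] uses both properties, and the statement there is false if either is left out. Our other hypotheses are those of [2] or weaker.

Several ingredients are known. Lemma 2.1 is the usual extragradient estimate [1, 11] with a free test point, as in [6, Lemma 3.5]. Inequalities like (3.5)–(3.7) occur in [6, 9], and Step 3 handles the unselected indices as in [6]. Absorbing a Lipschitz error into a squared step length goes back at least to Korpelevich [8]. Returning to the last exceptional index in Step 4 is Maingé's idea [9]. Playing a decrease proportional to $\gamma_k$ against $\sum\gamma_k=\infty$ is classical; see, for example, [4, 13]. Our contribution is the shorter argument obtained by combining observations 1 and 2.

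Section 2 lists the assumptions and proves two standard lemmas. Section 3 contains the convergence proof, Section 4 some special cases, and Section 5 the two counterexamples.

## 2. Preliminaries

The symbol $\rightharpoonup$ denotes weak convergence. Weak semicontinuity is always meant sequentially.

A mapping $S:C\to C$ with $Fix(S)\neq\emptyset$ is *$\xi$-demicontractive*, where $0\le\xi<1$, if $\|Sx-p\|^2\le\|x-p\|^2+\xi\|x-Sx\|^2$ for all $x\in C$ and $p\in Fix(S)$. Expanding the left side turns this into
$$(1-\xi)\|x-Sx\|^2\le2\langle x-Sx,x-p\rangle.\tag{2.1}$$
The mapping is *demiclosed at zero* if $x^k\rightharpoonup x$ and $x^k-Sx^k\to0$ imply $Sx=x$.

A bifunction $h$ is called

- *$\beta$-strongly monotone* $(\beta>0)$ if $h(x,y)+h(y,x)\le-\beta\|x-y\|^2$;
- *pseudomonotone* if $h(x,y)\ge0$ implies $h(y,x)\le0$;
- *Lipschitz-type* with constants $c_1,c_2>0$ if $h(x,y)+h(y,z)\ge h(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$.

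In each case $x,y,z$ range over $C$. The inexact projection and the approximate diagonal subdifferential are
$$Pr_C^\epsilon(x)=\{w\in C:\langle x-w,w-y\rangle\ge-\epsilon^2/4\ \ \forall y\in C\},$$
$$\partial_2^\epsilon f(x,x)=\{w\in\mathcal H:\langle w,y-x\rangle\le f(x,y)+\epsilon\ \ \forall y\in C\}.$$

Our assumptions are as follows.

**(A1)** The bifunction $f$ is $\beta$-strongly monotone, weakly upper semicontinuous in its first variable and weakly lower semicontinuous in its second.

**(A2)** For $\epsilon>0$ and $x\in C$, a nonempty closed convex set $T_\epsilon(x)\subset\partial_2^\epsilon f(x,x)$ is given. For a fixed $L>0$, the Hausdorff distance between $T_\epsilon(x)$ and $T_\epsilon(y)$ is at most $L\|x-y\|$.

**(A3)** Each $S_i$ is $\beta_i$-demicontractive and demiclosed at zero.

**(A4)** Each $g_j$ is pseudomonotone and Lipschitz-type with constants $c_{1j},c_{2j}$. It is weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second.

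**(A5)** $\Omega\neq\emptyset$.

The setting of [2] is $T_\epsilon(x)=\partial_2^\epsilon f(x,x)$. Remark 4.4 explains why we allow subsets.

**Lemma 2.1.** *Let $g$ be Lipschitz-type with constants $c_1,c_2$, and convex and lower semicontinuous in its second variable. For $y\in C$ and $\rho>0$, let*
$$z=\operatorname*{argmin}_{v\in C}\{\rho g(y,v)+\tfrac12\|v-y\|^2\},\qquad \bar z=\operatorname*{argmin}_{v\in C}\{\rho g(z,v)+\tfrac12\|v-y\|^2\}.$$
*Then, for every $v\in C$,*
$$\|\bar z-v\|^2+(1-2\rho c_1)\|z-y\|^2+(1-2\rho c_2)\|\bar z-z\|^2\le\|y-v\|^2+2\rho g(z,v).$$

*Proof.* If $h$ is convex and $w$ minimizes $\psi=h+\|\cdot-y\|^2$ on $C$, strong convexity gives $\psi(w)+\|v-w\|^2\le\psi(v)$ for $v\in C$. Hence
$$\begin{aligned}2\rho g(y,z)+\|z-y\|^2+\|\bar z-z\|^2&\le2\rho g(y,\bar z)+\|\bar z-y\|^2,\\ 2\rho g(z,\bar z)+\|\bar z-y\|^2+\|v-\bar z\|^2&\le2\rho g(z,v)+\|v-y\|^2.\end{aligned}$$
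Add these and use $g(y,z)+g(z,\bar z)-g(y,\bar z)\ge-c_1\|z-y\|^2-c_2\|\bar z-z\|^2$. □

Unique solvability of (1.1) is taken for granted in [2]. We include the standard argument for completeness; it plays no other part in the convergence proof.

**Lemma 2.2.** *Under (A1)–(A5), problem (1.1) has exactly one solution.*

*Proof.* A point $p\in C$ is fixed by $S_i$ exactly when (2.1), with $S=S_i$ and $\xi=\beta_i$, holds for all $x\in C$. For sufficiency, take $x=p$. Similarly, $p\in S(C,g_j)$ exactly when $g_j(x,p)\le0$ for all $x\in C$. Necessity is pseudomonotonicity. For sufficiency, apply Lemma 2.1 with $y=p$ and small $\rho$: the choice $v=p$ gives $z=\bar z=p$, and a general $v$ then gives $g_j(p,v)\ge0$. These descriptions show that $\Omega$ is closed and convex.

For $y\in\Omega$ let $E(y)=\{x\in\Omega:f(x,y)\ge0\}$. Fix $w\in T_1(y)$. On $E(y)$ we have
$$\beta\|x-y\|^2\le-f(y,x)\le\|w\|\|x-y\|+1.$$
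So $E(y)$ is bounded. It is also weakly sequentially closed, hence weakly compact by the Eberlein–Šmulian theorem.

Let $x=\sum_l\lambda_ly_l$ be a finite convex combination of points of $\Omega$. Any element of $T_\epsilon(x)$ shows that $\sum_l\lambda_lf(x,y_l)\ge-\epsilon$. Since $\epsilon$ is arbitrary, $x\in\bigcup_lE(y_l)$. Fan's lemma [5, Lemma 1] states that compact sets $E(y)$ in a Hausdorff topological vector space with this covering property have a common point. That point solves (1.1).

Finally, two solutions $p,q$ satisfy $0\le f(p,q)+f(q,p)\le-\beta\|p-q\|^2$, so they coincide. □

## 3. Main results

**Theorem 3.1.** *Assume (A1)–(A5). Starting from $x^0\in C$, let*
$$\begin{cases}y_i^k=(1-\alpha_{k,i})x^k+\alpha_{k,i}S_i(x^k),\quad i\in I,\\ y^k=y_{i_0}^k,\quad i_0\in\operatorname{argmax}_{i\in I}\|y_i^k-x^k\|,\\ z_j^k=\operatorname{argmin}_{v\in C}\{\rho_{k,j}g_j(y^k,v)+\frac12\|v-y^k\|^2\},\quad j\in J,\\ \bar z_j^k=\operatorname{argmin}_{v\in C}\{\rho_{k,j}g_j(z_j^k,v)+\frac12\|v-y^k\|^2\},\quad j\in J,\\ z^k=\bar z_{j_0}^k,\quad j_0\in\operatorname{argmax}_{j\in J}\|\bar z_j^k-y^k\|,\\ u^k\in T_{\tau_k}(z^k),\quad x^{k+1}\in Pr_C^{\epsilon_k}(z^k-\gamma_ku^k),\end{cases}\tag{3.1}$$
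*where the parameters are positive and satisfy*
$$\begin{cases}0<\underline\alpha\le\alpha_{k,i}\le\frac{1-\beta_i}2,\qquad 0<\underline\rho\le\rho_{k,j}\le\bar\rho<\min\{\frac1{2c_{1j}},\frac1{2c_{2j}}\},\\ \gamma_k\to0,\qquad\sum_k\gamma_k=\infty,\qquad\tau_k\to0,\qquad\epsilon_k^2/\gamma_k\to0.\end{cases}\tag{3.2}$$
*Then $x^k$, $y^k$ and $z^k$ tend in norm to the unique solution $x^*$ of (1.1).*

*Proof.* Let $\theta=1-2\bar\rho\max_j\max\{c_{1j},c_{2j}\}>0$. By Lemma 2.1, for all $j\in J$ and $v\in C$,
$$\|\bar z_j^k-v\|^2+\theta\big(\|z_j^k-y^k\|^2+\|\bar z_j^k-z_j^k\|^2\big)\le\|y^k-v\|^2+2\rho_{k,j}g_j(z_j^k,v).\tag{3.3}$$
For $v=x^*$ the last term is nonpositive, by pseudomonotonicity. Put
$$a_k=\|x^k-x^*\|^2,\qquad d_k=\|y^k-x^k\|^2+\tfrac\theta2\|z^k-y^k\|^2+\tfrac12\|x^{k+1}-z^k\|^2,$$
and $e_k=2\tau_k+\epsilon_k^2/(2\gamma_k)$, so that $e_k\to0$.

**Step 1.** *For all $k$ so large that $2L^2\gamma_k\le\beta$,*
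$$\frac{d_k}{\gamma_k}+\beta a_{k+1}+2f(x^*,x^{k+1})\le\frac{a_k-a_{k+1}}{\gamma_k}+e_k.\tag{3.4}$$

The three stages of an iteration satisfy
$$\|y^k-x^*\|^2+\|y^k-x^k\|^2\le a_k,\tag{3.5}$$
$$\|z^k-x^*\|^2+\tfrac\theta2\|z^k-y^k\|^2\le\|y^k-x^*\|^2,\tag{3.6}$$
$$a_{k+1}+\|x^{k+1}-z^k\|^2\le\|z^k-x^*\|^2+2\gamma_k\langle u^k,x^*-x^{k+1}\rangle+\tfrac12\epsilon_k^2.\tag{3.7}$$
Indeed, (2.1) and $2\alpha_{k,i_0}\le1-\beta_{i_0}$ give $\|x^k-y^k\|^2\le\langle x^k-y^k,x^k-x^*\rangle$, which is equivalent to (3.5). Inequality (3.6) follows from (3.3) with $j=j_0$ and $v=x^*$, since $\|p\|^2+\|q\|^2\ge\frac12\|p+q\|^2$. Inequality (3.7) is a rewriting of
$$\langle z^k-\gamma_ku^k-x^{k+1},x^{k+1}-x^*\rangle\ge-\epsilon_k^2/4.$$

Let $w^k$ be the point of $T_{\tau_k}(x^{k+1})$ nearest to $u^k$. By (A2) and strong monotonicity,
$$\|u^k-w^k\|\le L\|x^{k+1}-z^k\|,$$
$$\langle w^k,x^*-x^{k+1}\rangle\le f(x^{k+1},x^*)+\tau_k\le\tau_k-\beta a_{k+1}-f(x^*,x^{k+1}).$$
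Write $u^k=w^k+(u^k-w^k)$ and apply $2st\le\frac12s^2+2t^2$ to the contribution of the second part. This gives
$$2\gamma_k\langle u^k,x^*-x^{k+1}\rangle\le2\gamma_k\big[\tau_k-\beta a_{k+1}-f(x^*,x^{k+1})\big]+\tfrac12\|x^{k+1}-z^k\|^2+2L^2\gamma_k^2a_{k+1}.$$
The last term is at most $\beta\gamma_ka_{k+1}$. Adding this inequality to (3.5)–(3.7) and dividing by $\gamma_k$ proves (3.4).

**Step 2.** *Fix $\delta>0$ and let*
$$K=\{k:\ a_k-a_{k+1}<\delta\gamma_k\}.$$
*Then $K$ is infinite, $\{x^{k+1}\}_{k\in K}$ is bounded, and $d_k\to0$ along $K$.*

If $K$ were finite, $\sum\gamma_k=\infty$ would force $a_k\to-\infty$. For large $k\in K$, (3.4) gives
$$\frac{d_k}{\gamma_k}+\beta a_{k+1}+2f(x^*,x^{k+1})\le\delta+e_k.\tag{3.8}$$
For a fixed $w\in T_1(x^*)$ we have $f(x^*,x^{k+1})\ge-\|w\|\sqrt{a_{k+1}}-1$. Hence (3.8) bounds both $a_{k+1}$ and $d_k/\gamma_k$ on $K$. Since $\gamma_k\to0$, the claim follows.

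**Step 3.** *If $x^{k+1}\rightharpoonup\bar x$ along a subsequence of $K$, then $\bar x\in\Omega$.*

All limits in this step are taken along that subsequence. Since $d_k\to0$, both $x^k$ and $y^k$ converge weakly to $\bar x\in C$. By the choice of $i_0$ and $j_0$, for all $i$ and $j$,
$$\underline\alpha\|S_i(x^k)-x^k\|\le\|y^k-x^k\|\to0,\qquad\|\bar z_j^k-y^k\|\le\|z^k-y^k\|\to0.$$
The first relation and demiclosedness give $\bar x\in Fix(S_i)$. As $y^k$ is bounded along the subsequence, the second gives $\|y^k-v\|^2-\|\bar z_j^k-v\|^2\to0$ for each $v\in C$. Thus (3.3) yields
$$\theta\|z_j^k-y^k\|^2\le2\rho_{k,j}g_j(z_j^k,v)+o(1).$$
Taking $v=x^*$ shows that $z_j^k-y^k\to0$, so $z_j^k\rightharpoonup\bar x$. For arbitrary $v$, the same inequality and $\rho_{k,j}\ge\underline\rho$ give
$$0\le\limsup g_j(z_j^k,v)\le g_j(\bar x,v).$$
Therefore $\bar x\in S(C,g_j)$.

**Step 4.** *The sequence $a_k$ tends to zero.*

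Let $\ell=\limsup_{k\in K}a_{k+1}$. By Step 2 there is a subsequence of $K$ along which $a_{k+1}\to\ell$ and $x^{k+1}$ has a weak limit $\bar x$. Step 3 gives $f(x^*,\bar x)\ge0$. By (3.8) and weak lower semicontinuity,
$$\beta\ell\le\beta\ell+2f(x^*,\bar x)\le\delta.$$
For $n>\min K$, let $k(n)$ be the largest element of $K$ smaller than $n$. Since $a_{k+1}<a_k$ for $k\notin K$, we have $a_n\le a_{k(n)+1}$. Moreover $k(n)\to\infty$, so $\limsup_na_n\le\ell\le\delta/\beta$.

As $\delta$ was arbitrary, $x^k\to x^*$. By (3.5) and (3.6), also $y^k\to x^*$ and $z^k\to x^*$. □

**Remark 3.2.** To recover [2, Theorem 3.1], take $T_\epsilon(x)=\partial_2^\epsilon f(x,x)$ and note the following.

(a) The parameter conditions of [2] include $\tau_k\le\gamma_k$, $\epsilon_k\le\gamma_k$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. These imply the second line of (3.2). The first line is also assumed there. The upper bound on $\gamma_k$ and the remaining summability conditions of [2] are not needed.

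(b) The sets $\partial_2^\epsilon f(x,x)$ are closed and convex. For $\epsilon=\tau_k$ they are nonempty, by the existence of $u^k$ and the Lipschitz condition. They increase with $\epsilon$ and $\tau_k\to0$, so they are nonempty for all $\epsilon>0$.

(c) Weak continuity of $f$ and $g_j$ implies all our semicontinuity assumptions.

(d) Demiclosedness is invoked in Case 2.1 of the proof in [2]. Convexity of $g_j(x,\cdot)$ enters that proof as a hypothesis of [2, Lemma 2.5].

(e) The value $+\infty$, formally allowed in [2], cannot occur. Strong monotonicity excludes it for $f$. Each $g_j$ is finite near the diagonal by continuity, and then everywhere by the Lipschitz-type inequality applied along a finely divided segment.

## 4. Applications

We return to the three instances from the introduction. Throughout this section, the parameters that occur satisfy (3.2). Taking each $S_i$ to be the identity gives the first corollary.

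**Corollary 4.1.** *Assume (A1) and (A2). Let $g$ satisfy (A4), with $S(C,g)\ne\emptyset$. From $x^0\in C$ define*
$$\begin{cases}y^k=\operatorname{argmin}_{v\in C}\{\rho_kg(x^k,v)+\frac12\|v-x^k\|^2\},\\ z^k=\operatorname{argmin}_{v\in C}\{\rho_kg(y^k,v)+\frac12\|v-x^k\|^2\},\\ u^k\in T_{\tau_k}(z^k),\quad x^{k+1}\in Pr_C^{\epsilon_k}(z^k-\gamma_ku^k).\end{cases}$$
*Then $x^k$ tends in norm to the solution of (1.1) with $\Omega=S(C,g)$.*

If each $g_j$ is zero, then $z^k=y^k$ in (3.1), which gives the second.

**Corollary 4.2.** *Assume (A1)–(A3) and $\Omega=\bigcap_iFix(S_i)\ne\emptyset$. From $x^0\in C$, compute $y^k$ as in (3.1), and choose $u^k\in T_{\tau_k}(y^k)$ and $x^{k+1}\in Pr_C^{\epsilon_k}(y^k-\gamma_ku^k)$. Then $x^k$ and $y^k$ tend in norm to the solution of (1.1).*

**Corollary 4.3.** *Assume (A3)–(A5) and let $q\in\mathcal H$. With $u^k=z^k-q$, the iterates $x^k$ of (3.1) tend in norm to the point of $\Omega$ nearest to $q$.*

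*Proof.* Take $f(x,y)=\langle x-q,y-x\rangle$ and $T_\epsilon(x)=\{x-q\}$. This bifunction is continuous, concave in $x$ and affine in $y$, and (A1) and (A2) hold with $\beta=L=1$. Problem (1.1) is then the variational characterization of the nearest point. □

**Remark 4.4.** Corollary 4.3 needs the freedom to choose $T_\epsilon$, because the whole subdifferential can satisfy (A2) only when $C$ is affine. To see this, take $v$ in the closed affine hull of $C$. Let $x$ be its nearest point in $C$, and put $n=v-x$, so that $\langle n,x-y\rangle\ge0$ for $y\in C$. If $w\in\partial_2^\epsilon f(x,x)$, then $w+tn$ lies in the same set for all $t>0$. The Lipschitz condition gives
$$\langle w+tn,x-y\rangle\le f(y,x)+\epsilon+L\|x-y\|^2\qquad\forall y\in C.$$
Letting $t\to\infty$ shows that $n$ is orthogonal to $C-x$, and hence to $v-x=n$. Thus $v\in C$.

## 5. Examples

We show that the two hypotheses in Remark 3.2(d) cannot be omitted. In both examples $\mathcal H=C=\mathbb R$, with one mapping $S$, one bifunction $g$, and
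$$f(x,y)=x(y-x),\qquad\alpha_k=\tfrac12,\qquad\rho_k=1,\qquad c_1=c_2=\tfrac14,\qquad\gamma_k=\tau_k=\epsilon_k=\tfrac1{k+2}.$$
Here $\partial_2^\epsilon f(x,x)=Pr_C^\epsilon(x)=\{x\}$, so $\beta=L=1$ and $x^{k+1}=(1-\gamma_k)z^k$. Both examples satisfy every hypothesis printed in [2, Theorem 3.1], with its auxiliary constant $\tau$ equal to $\frac12$.

**Example 5.1** (without demiclosedness). Let $g=0$. Put $S(x)=x/2$ for $x>0$ and $S(x)=-1$ for $x\le0$. Then $Fix(S)=\{-1\}$ and $|S(x)+1|\le|x+1|$, so $S$ is $0$-demicontractive and $\Omega=\{-1\}$. From $x^0=1$ the scheme gives $x^{k+1}=\frac34(1-\gamma_k)x^k$. Hence $x^k\to0\notin\Omega$.

**Example 5.2** (without convexity). Let $S$ be the identity and $g(x,y)=h(y)-h(x)$, where $h(t)=\min\{1,|t-3|\}$. Then $g$ is continuous, pseudomonotone and Lipschitz-type with any positive constants, and $\Omega=\{3\}$. The only minimizer of $h(t)+t^2/2$ is $0$. Starting from $x^0=0$, every iterate therefore equals $0\notin\Omega$.
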